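# A short proof that the kernel Tweedie estimator of heteroscedastic normal means is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Summary.** The NEST estimator of Fu, James and Sun inserts a weighted kernel density estimate into Tweedie's formula in order to estimate normal means with unequal variances. Their main theorem states that its risk approaches the oracle Bayes risk. We give a short, elementary proof. Each observation contributes to the density estimate at its own location, and keeping this contribution yields two deterministic inequalities that control the random denominator. A single bias–variance calculation then finishes the argument. The proof needs no truncation, tail events or leave-one-out comparison, and it gives a finite-sample regret bound. It also determines how small the bandwidth exponents in the theorem must be. With $h_x\asymp n^{-\eta_x}$ and $h_\sigma\asymp n^{-\eta_s}$, optimality holds when $3\eta_x+\eta_s<1$, and we show by example that it fails for every other positive pair with $\eta_x+\eta_s<1$.

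*Keywords:* asymptotic optimality, compound decision, empirical Bayes, kernel smoothing, regret, Tweedie's formula

## 1. Introduction

Consider $n$ parallel studies, the $i$th of which reports a measurement $X_i$ of an unknown mean $\mu_i$, together with a known standard deviation $\sigma_i$. The triples $(X_i,\mu_i,\sigma_i)$ are independent, with

$$X_i\mid\mu_i,\sigma_i\sim N(\mu_i,\sigma_i^2),\tag{1.1}$$

$$\mu_i\sim G_\mu,\qquad \sigma_i^2\sim G_\sigma,\qquad \mu_i\text{ independent of }\sigma_i.\tag{1.2}$$

Both priors are unknown. The empirical Bayes aim is to estimate $\boldsymbol\mu=(\mu_1,\dots,\mu_n)^T$ almost as well as an oracle who knows them.

Tweedie's formula (Robbins, 1956; Efron, 2011) expresses the oracle rule through the logarithmic derivative of the marginal density, which invites the use of kernel estimates. Brown and Greenshtein (2009) analysed this approach for equal variances. Fu, James and Sun (n.d.), henceforth FJS, extended it to (1.1) and (1.2) by smoothing over both $x$ and $\sigma$. They call the resulting estimator NEST, and their Theorem 2 asserts that it is asymptotically optimal.

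The estimator is a ratio whose denominator may be small, and it is evaluated at the same data from which it is built. Earlier analyses treat these as two separate obstacles. Following Brown and Greenshtein (2009), FJS truncate the rule, discard regions of low density and first study a fresh observation. They pass through two intermediate estimators, apply Hoeffding's inequality several times, and return to the actual rule through a jackknife. In related kernel problems, Wibisono et al. (2024) put a floor under the denominator, and Zhao and Sugasawa (2026) use both a floor and a leave-one-out estimate. Other recent theory concerns different procedures. Banerjee et al. (2020) use the name NEST for a rule obtained from a convex program, while Jiang (2020) and Chen and Wu (2026) obtain nearly parametric regret for Bayes rules with an estimated prior. We know of no proof of the FJS theorem other than the original one.

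Our argument uses the second obstacle to remove the first. The denominator at $(X_i,\sigma_i)$ contains the term contributed by observation $i$ itself. This bounds the ratio for every data set. It also shows that only a few denominators can be small, since a bounded region has room for only a few isolated points.

The tools are familiar ones. The bound on the ratio adapts the Jensen argument by which Jiang and Zhang (2009) control the score of a normal mixture. The count of small denominators is a sample version of the covering argument in distribution-free kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). The linearization of the ratio is standard in kernel smoothing, and the convolution identity used for the bias is Lemma 1 of Brown and Greenshtein (2009), also used by FJS. All of these are derived below in the form needed.

Combining them in this way has three benefits. First, the proof is short and works directly with the rule that is computed. Second, it covers the untruncated rule, from which the truncated rule follows at once. Third, it gives an explicit bound that is uniform over the priors and requires no density for $G_\sigma$.

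Section 2 recalls the estimator. Section 3 states the theorem and reduces it to a regret bound. Section 4 shows that the bandwidth condition cannot be relaxed, and Section 5 contains the proofs.

## 2. Tweedie's Formula and the NEST Estimator

### 2.1. The oracle rule

Let $\phi_\tau$ be the $N(0,\tau^2)$ density. Define the marginal density and its score by

$$f_\tau(x)=\int\phi_\tau(x-\mu)\,dG_\mu(\mu),\qquad s_\tau(x)=\frac{f^{(1)}_\tau(x)}{f_\tau(x)}.$$

Differentiation under the integral sign gives

$$s_\tau(x)=\frac1{\tau^{2}}\,\frac{\int(\mu-x)\,e^{-(\mu-x)^2/(2\tau^2)}\,dG_\mu(\mu)}{\int e^{-(\mu-x)^2/(2\tau^2)}\,dG_\mu(\mu)}.\tag{2.1}$$

Since the studies are independent, this yields Tweedie's formula for the oracle rule:

$$\delta_i^\pi:=\mathbb E(\mu_i\mid\boldsymbol X,\boldsymbol\sigma)=X_i+\sigma_i^2s_{\sigma_i}(X_i).\tag{2.2}$$

### 2.2. The weighted kernel estimator

Given bandwidths $h_x$ and $h_\sigma$, FJS set

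$$\hat f_\sigma(x)=\frac{\sum_{j=1}^n\phi_{h_\sigma}(\sigma-\sigma_j)\,\phi_{h_x\sigma_j}(x-X_j)}{\sum_{j=1}^n\phi_{h_\sigma}(\sigma-\sigma_j)},\qquad
\hat\delta_i=X_i+\sigma_i^2\,\frac{\hat f^{(1)}_{\sigma_i}(X_i)}{\hat f_{\sigma_i}(X_i)}.\tag{2.3}$$

It is convenient to cancel the normalizing constants. Put

$$u_{ij}=\frac{X_j-X_i}{h_x\sigma_j},\qquad v_{ij}=\frac{\sigma_j-\sigma_i}{h_\sigma},\qquad K_{ij}=\frac1{\sigma_j}\,e^{-(u_{ij}^2+v_{ij}^2)/2}.$$

Then (2.3) becomes

$$\hat\delta_i=X_i+\sigma_i^2\,\frac{N_i}{D_i},\qquad N_i=\sum_{j=1}^n\frac{K_{ij}u_{ij}}{h_x\sigma_j},\qquad D_i=\sum_{j=1}^nK_{ij}.\tag{2.4}$$

The sums include $j=i$, so $D_i\ge K_{ii}=1/\sigma_i$.

## 3. Asymptotic Properties of the Estimator

### 3.1. Asymptotic setup

The compound Bayes risk of a rule $\boldsymbol\delta=\boldsymbol\delta(\boldsymbol X,\boldsymbol\sigma)$ is $r(\boldsymbol\delta,G)=n^{-1}\sum_i\mathbb E(\delta_i-\mu_i)^2$. By (2.2) and the orthogonality property of conditional expectation, its regret is

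$$r(\boldsymbol\delta,G)-r(\boldsymbol\delta^\pi,G)=\frac1n\sum_{i=1}^n\mathbb E(\delta_i-\delta_i^\pi)^2.\tag{3.1}$$

The rule is *asymptotically optimal* if (3.1) tends to zero. We allow the priors to vary with $n$. For fixed priors this is definition (3.4) of FJS.

### 3.2. Asymptotic optimality

We work under the two assumptions of FJS.

ASSUMPTION 1. *The prior $G_\mu$ is supported on $[-C_n,C_n]$, where $C_n=o(n^\epsilon)$ for every $\epsilon>0$.*

ASSUMPTION 2. *There are constants $0<\sigma_l\le\sigma_u<\infty$ such that $\sigma_l\le\sigma_i\le\sigma_u$ for all $i$.*

By a *truncation* of $\hat{\boldsymbol\delta}$ we mean its coordinatewise projection onto a closed interval, bounded or not, that contains $[-C_n,C_n]$. This includes the truncation at $C_n+\log n$ used in the proofs of FJS. It also includes the level $K\log n$ mentioned in their Section 3.2, provided that $K\log n\ge C_n$. Some such proviso is needed, since a rule capped at $K\log n$ cannot estimate means of size $(\log n)^2$.

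As in the proof of FJS, the bandwidths are nonrandom and tend to zero. We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants.

THEOREM 1. *Suppose that (1.1), (1.2) and Assumptions 1 and 2 hold. Let $h_x\asymp n^{-\eta_x}$ and $h_\sigma\asymp n^{-\eta_s}$, where $\eta_x,\eta_s>0$ and $3\eta_x+\eta_s<1$. Then $\hat{\boldsymbol\delta}$ and all of its truncations are asymptotically optimal.*

FJS ask for "small constants" with $0<\eta_x+\eta_s<1$, without quantifying "small". Theorem 1 is their theorem with the widest valid meaning of that word: Section 4 shows that the conclusion is false for all the remaining positive pairs.

The theorem rests on one finite-sample inequality. From now on, $A\lesssim B$ means $A\le cB$ for a constant $c$ that depends only on $\sigma_l$ and $\sigma_u$.

PROPOSITION 1. *Under (1.1), (1.2) and Assumptions 1 and 2, for all $n\ge2$ and $h_x,h_\sigma\in(0,1]$,*

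$$\frac1n\sum_{i=1}^n\mathbb E(\hat\delta_i-\delta_i^\pi)^2\lesssim(C_n^2+\log n)^4\left(h_x^4+h_\sigma^2+\frac1{nh_x^3h_\sigma}\right).\tag{3.2}$$

Under the conditions of Theorem 1, the first factor on the right is $n^{o(1)}$ and the second is $O(n^{-\kappa})$ for some $\kappa>0$. Thus the regret (3.1) of $\hat{\boldsymbol\delta}$ tends to zero. Because $|\delta_i^\pi|\le C_n$, truncation cannot increase $|\hat\delta_i-\delta_i^\pi|$. Theorem 1 therefore follows from Proposition 1.

*Remark 1.* The choice $h_x=n^{-1/9}$, $h_\sigma=n^{-2/9}$ gives regret at most $n^{-4/9+o(1)}$.

*Remark 2.* In their numerical work, FJS choose the bandwidths from a grid by minimizing an unbiased risk estimate (SURE). Suppose that the grid is nonrandom and has $n^{o(1)}$ points, all within fixed constant factors of the bandwidths in Theorem 1. The squared distance from the selected rule to $\boldsymbol\delta^\pi$ is at most the sum of these distances over the grid. By (3.2), the selected rule is asymptotically optimal, whatever criterion is used to select it.

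## 4. An Example on the Choice of Bandwidths

The inequality $\eta_x+\eta_s<1$ makes the variance of the density estimate vanish. The derivative estimate has a variance larger by a factor of order $h_x^{-2}$. This matters at the end of Section 5.6 of FJS, where the derivative is treated by analogy with the density. The following example shows that the extra factor affects the risk itself.

PROPOSITION 2. *Let $\mu_i=\pm1$ with equal probabilities, and let $\sigma_i$ be uniform on $[1,2]$. Let $h_x\asymp n^{-\eta_x}$ and $h_\sigma\asymp n^{-\eta_s}$, where $\eta_x,\eta_s>0$ and*

$$\eta_x+\eta_s<1\le3\eta_x+\eta_s.$$

*Then neither $\hat{\boldsymbol\delta}$ nor any of its truncations is asymptotically optimal.*

This model satisfies both assumptions and has positive oracle risk. For equal exponents $\eta_x=\eta_s=\eta\in(0,1/2)$, for instance, NEST is asymptotically optimal in this model exactly when $\eta<1/4$. Proposition 2 is not used in the proof of Theorem 1.

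## 5. Proofs

Throughout this section, write $h=h_x$, $b=h_\sigma$, $R_i=1+C_n+|X_i|$ and $R=\max_iR_i$.

### 5.1. Two lemmas for Proposition 1

Both lemmas are deterministic. The first concerns the kernel weights and the second concerns the true score.

LEMMA 1. *Under the conditions of Proposition 1, for every data set,*

$$\text{(a)}\quad\sum_{j=1}^nK_{ij}\big(|u_{ij}|+|v_{ij}|\big)\lesssim D_i\sqrt{\log n}\ \ \text{for each } i,\qquad\qquad\text{(b)}\quad\sum_{i=1}^n\frac1{D_i}\lesssim\frac R{hb}.$$

*Proof.* (a) Let $t$ be the average of $|u_{ij}|+|v_{ij}|$ under the probability weights $K_{ij}/D_i$. Jensen's inequality and $(|u|+|v|)^2/4\le(u^2+v^2)/2$ give

$$e^{t^2/4}\le\sum_j\frac{K_{ij}}{D_i}\,e^{(u_{ij}^2+v_{ij}^2)/2}=\frac1{D_i}\sum_j\frac1{\sigma_j}\le\frac{n\sigma_u}{\sigma_l},$$

where the last step uses $D_i\ge1/\sigma_u$. Hence $t\lesssim\sqrt{\log n}$.

(b) Partition the $(x,\sigma)$ plane into a grid of rectangles of width $h$ and height $b$. If points $i$ and $j$ share a rectangle, then $|u_{ij}|\le1/\sigma_l$ and $|v_{ij}|\le1$, so $K_{ij}\gtrsim1$. In a rectangle containing $m\ge1$ points, each point therefore has $D_i\gtrsim m$, and the rectangle contributes $\lesssim1$ to the sum. All points lie in $[-R,R]\times[\sigma_l,\sigma_u]$, so at most $(2R/h+2)(\sigma_u/b+2)\lesssim R/(hb)$ rectangles are occupied. ∎

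LEMMA 2. *Under Assumption 1, for all $\tau,\tau'\ge\sigma_l$,*

$$|s_\tau(X_i)|\lesssim R_i,\qquad|s_\tau(X_i)-s_{\tau'}(X_i)|\lesssim R_i^3\,|\tau-\tau'|.$$

*Proof.* Fix $x=X_i$ and put $W=\mu-x$, so that $|W|\le R_i$. Formula (2.1) reads $s_\tau(x)=\tau^{-2}E_\tau W$, where $E_\tau$ is expectation under the law proportional to $e^{-W^2/(2\tau^2)}dG_\mu$. This gives the first bound. Differentiating (2.1) in $\tau$ gives

$$\partial_\tau s_\tau(x)=-2\tau^{-3}E_\tau W+\tau^{-5}\operatorname{Cov}_\tau(W,W^2).$$

The absolute value of the right side is $\lesssim R_i^3$, which gives the second bound. ∎

### 5.2. Proof of Proposition 1

Fix $i$ and condition on $X_i$ and $\sigma_1,\dots,\sigma_n$. Denote the conditional expectation by $\mathbb E_i$ or by a bar. Conditionally, the $X_j$ with $j\ne i$ are independent with densities $f_{\sigma_j}$.

Put $\hat s=N_i/D_i$ and $s=s_{\sigma_i}(X_i)$, so that $\hat\delta_i-\delta_i^\pi=\sigma_i^2(\hat s-s)$. Since $N_i=\hat sD_i$,

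$$\bar D_i(\hat s-s)=(N_i-\bar N_i)-\hat s\,(D_i-\bar D_i)+(\bar N_i-s\bar D_i).\tag{5.1}$$

*Variance.* Both $D_i$ and $N_i$ are sums of conditionally independent terms, and $K_{ij}(1+u_{ij}^2)\lesssim1$. Therefore

$$\mathbb E_i(D_i-\bar D_i)^2+h^2\,\mathbb E_i(N_i-\bar N_i)^2\lesssim\sum_j\mathbb E_i\{K_{ij}^2(1+u_{ij}^2)\}\lesssim\bar D_i.$$

By Lemma 1(a), $|\hat s|\lesssim h^{-1}\sqrt{\log n}$ for every data set. Hence each of the first two terms on the right of (5.1) has conditional second moment $\lesssim h^{-2}\bar D_i\log n$.

*Bias.* For $j\ne i$, the $j$th terms of $D_i$ and $N_i$ are

$$c_j\,\phi_{h\sigma_j}(X_i-X_j)\qquad\text{and}\qquad c_j\,\phi^{(1)}_{h\sigma_j}(X_i-X_j),$$

where $c_j=\sqrt{2\pi}\,h\,e^{-v_{ij}^2/2}$ is conditionally constant. Let $\nu=\sqrt{1+h^2}$. Since $\phi_{h\sigma_j}*f_{\sigma_j}=f_{\nu\sigma_j}$, their conditional means are $\bar K_{ij}=c_jf_{\nu\sigma_j}(X_i)$ and $c_jf^{(1)}_{\nu\sigma_j}(X_i)=\bar K_{ij}\,s_{\nu\sigma_j}(X_i)$. The $i$th terms are $1/\sigma_i$ and $0$. Thus

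$$\bar N_i-s\bar D_i=-\frac s{\sigma_i}+\sum_{j\ne i}\bar K_{ij}\{s_{\nu\sigma_j}(X_i)-s\}.$$

Now $|\nu\sigma_j-\sigma_i|\lesssim h^2+b|v_{ij}|$. Lemma 2, followed by the conditional expectation of Lemma 1(a), gives

$$|\bar N_i-s\bar D_i|\lesssim R_i+R_i^3\sum_j\bar K_{ij}(h^2+b|v_{ij}|)\lesssim R_i+R_i^3\big(h^2+b\sqrt{\log n}\big)\bar D_i.$$

*Summation.* Square (5.1), apply $\mathbb E_i$ and divide by $\bar D_i^2$. Using $\bar D_i\ge1/\sigma_u$ and $h\le1\le R_i$, we obtain

$$\mathbb E_i(\hat\delta_i-\delta_i^\pi)^2\lesssim\left\{\frac{R_i^2}{h^2\bar D_i}+R_i^6(h^4+b^2)\right\}\log n.$$

Here $R_i$ is conditionally constant, and $1/\bar D_i\le\mathbb E_i(1/D_i)$ by Jensen's inequality. Take expectations, average over $i$ and apply Lemma 1(b):

$$\begin{aligned}\frac1n\sum_i\mathbb E(\hat\delta_i-\delta_i^\pi)^2&\lesssim\mathbb E\left\{\frac{R^2}{nh^2}\sum_i\frac1{D_i}+R^6(h^4+b^2)\right\}\log n\\&\lesssim\mathbb E(R^6)\left(\frac1{nh^3b}+h^4+b^2\right)\log n.\end{aligned}$$

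Finally, $R\le1+2C_n+\sigma_u\max_i|Z_i|$, where the $Z_i=(X_i-\mu_i)/\sigma_i$ are standard normal. With $k=\lceil\log n\rceil$, we have $\mathbb E\max_iZ_i^6\le(n\,\mathbb EZ_1^{6k})^{1/k}\le e(6k)^3$. Hence $\mathbb E(R^6)\lesssim(C_n^2+\log n)^3$. This proves (3.2), and with it Theorem 1. ∎

### 5.3. Proof of Proposition 2

Let $m=nhb$. The conditions on the exponents say that $m\to\infty$ and $h\sqrt m=O(1)$. Condition on $(X_1,\sigma_1)=(x,\sigma)$ with $1<\sigma<2$. Until the final display, probabilities and moments are conditional on this pair, and constants may depend on it.

Define

$$Y_j=K_{1j}\left\{\frac{u_{1j}}{\sigma_j}-h\,s_\sigma(x)\right\},\qquad T_n=\frac1{\sqrt m}\sum_{j=1}^nY_j=\frac{hD_1}{\sigma^2\sqrt m}\,(\hat\delta_1-\delta_1^\pi).\tag{5.2}$$

The variable $Y_1$ is constant, while $Y_2,\dots,Y_n$ are independent, identically distributed and bounded uniformly in $n$.

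The pair $(u_{12},v_{12})$ has density

$$hb\,\tau f_\tau(x+h\tau u)\,\mathbb 1\{1\le\tau\le2\},\qquad\text{where }\tau=\sigma+bv.$$

After division by $hb$, this is at most $(2\pi)^{-1/2}$ and converges pointwise to $\sigma f_\sigma(x)$. It follows that $\mathbb EK_{12}=O(hb)$ and $\mathbb E|Y_2|=O(hb)$. By dominated convergence,

$$\frac{\mathbb EY_2^2}{hb}\to V:=\frac{f_\sigma(x)}{\sigma^3}\iint u^2e^{-u^2-v^2}\,du\,dv>0.$$

Thus $\operatorname{Var}T_n\to V$. The summands of $T_n$ are uniformly $O(m^{-1/2})$, so Lindeberg's central limit theorem shows that $T_n-\mathbb ET_n$ converges in law to $N(0,V)$. The limit is continuous, so the distribution functions converge uniformly. Consequently, for every fixed $B$,

$$\limsup_n\mathbb P(|T_n|\le B)\le\sup_{a\in\mathbb R}\mathbb P\{|N(0,V)-a|\le B\}<1.\tag{5.3}$$

Next, $\mathbb ED_1\le Am$ for some constant $A$, and $\operatorname{Var}D_1\le\mathbb ED_1$ because $0\le K_{1j}\le1$. Chebyshev's inequality gives $\mathbb P(D_1>2Am)\to0$. If $D_1\le2Am$ and $|\hat\delta_1-\delta_1^\pi|\le1$, then (5.2) gives $|T_n|\le2Ah\sqrt m=O(1)$. By (5.3), therefore,

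$$p(x,\sigma):=\liminf_n\mathbb P(|\hat\delta_1-\delta_1^\pi|>1)>0.$$

Let $\boldsymbol\delta$ be $\hat{\boldsymbol\delta}$ or one of its truncations. Either $\delta_1=\hat\delta_1$ or $|\delta_1|\ge1$, while $\delta_1^\pi=\tanh(x/\sigma^2)\in(-1,1)$. So $|\hat\delta_1-\delta_1^\pi|>1$ implies $|\delta_1-\delta_1^\pi|\ge1-|\delta_1^\pi|>0$. The $n$ terms of (3.1) are equal by symmetry. Integrating over $(X_1,\sigma_1)$ and applying Fatou's lemma, we conclude that

$$\liminf_n\{r(\boldsymbol\delta,G)-r(\boldsymbol\delta^\pi,G)\}\ge\mathbb E\{p(X_1,\sigma_1)(1-|\delta_1^\pi|)^2\}>0.\qquad∎$$

## References

Banerjee, T., L. J. Fu, G. M. James, G. Mukherjee, and W. Sun (2020). Nonparametric empirical Bayes estimation on heterogeneous data. arXiv:2002.12586.

Brown, L. D. and E. Greenshtein (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist. 37*, 1685–1704.

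Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Devroye, L. P. and T. J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist. 8*, 231–239.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc. 106*, 1602–1614.

Fu, L. J., G. M. James, and W. Sun (n.d.). Nonparametric empirical Bayes Tweedie's estimator for normal means with heteroscedastic errors. Manuscript, University of Southern California.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Statist. 14*, 2272–2297.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

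Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab. 1*, 157–163.

Spiegelman, C. and J. Sacks (1980). Consistent window estimation in nonparametric regression. *Ann. Statist. 8*, 240–246.

Wibisono, A., Y. Wu, and K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. *Proc. 37th Conference on Learning Theory*, PMLR 247.

Zhao, Z. and S. Sugasawa (2026). Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.
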